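\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry,natbib,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\PP}{\mathsf P}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tail}{\operatorname{tail}}

\title{\textbf{Disaggregating Historical Transport}\\[0.6em]
\large\normalfont Point Identification and Tests without an Experiment in Pooled Distributional Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Historical transport bounds a counterfactual distribution by treating the post-policy gap between two groups as an unknown mixture of earlier gaps. The groups are usually pools, and the assumption is thought to restrict the pool alone. We show that it restricts every component unless the pool's composition is finely tuned. With more outcome cells than historical dates, and generic histories, either all components satisfy transport with one common mixture or the pool violates it at almost every composition. Two comparison groups then identify the counterfactual, and the bounds collapse to a point. We prove two quantitative versions that need no rank condition and do not depend on the number of cells. Both bound the unobserved transport error from below by disagreement among comparison groups, the first with a constant of optimal order and the second with a constant arbitrarily close to one. They give finite-sample confidence sets and a lower confidence bound on the transport error that requires no experiment.
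\end{abstract}

\newpage
\section{Introduction}\label{sec:intro}

Researchers who distrust parallel trends often settle for bounds. They allow the gap between treated and comparison groups to move, provided it stays within the range seen before the policy \citep{BanKedagniChenDenteh2026}. \citet{Hounyo2026} develops this idea for distributions. If $\nu_t$ is the difference between the two groups' untreated outcome laws at date $t$, and $S$ is a set of $J$ pre-policy dates, his historical-transport assumption is
\begin{equation}\label{eq:hull}
\nu_1=\sum_{s\in S}\lambda_s\nu_s\quad\text{for some }\lambda_s\ge0\text{ that sum to one}.
\end{equation}
He shows that the identified set consists of the implied counterfactuals that are probability laws. Three questions remain. Can data reveal $\lambda$? Can they reveal a failure of \eqref{eq:hull} when the implied counterfactuals are probability laws and there is no experiment? And can one assume \eqref{eq:hull} for a stack of policy events without assuming it for each? The last matters in his minimum-wage application, where the stack has a feasible counterfactual although no state does, and he leaves open the defense that the assumption concerns only the pooled population.

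This paper answers the three questions together. Nearly every group in such a study is a pool of states, cohorts or events, with shares $\omega$ set by population or convention. For a linear restriction such as parallel trends, validity on an open set of shares trivially implies validity for each component. The argument fails for \eqref{eq:hull}, because $\lambda$ may change with $\omega$, and for a scalar outcome the conclusion is false. We show that for distributions the freedom to change $\lambda$ is worth very little, and we measure how little.

\paragraph{What the paper does.} Let the pool have $E$ components, and let $r_e(\lambda)$ be the error in \eqref{eq:hull} for component $e$.
\begin{itemize}[leftmargin=1.5em,itemsep=1pt,topsep=3pt]
\item \emph{Pooled transport is componentwise transport.} Under a condition on pre-policy data, either one $\lambda$ makes every $r_e(\lambda)$ zero or pooled transport fails for almost every $\omega$ (Theorem~\ref{thm:rigid}). On $K$ outcome cells the condition is generic exactly when $K>J$. The stacked model then reduces to the eventwise one, and a pool of two comparison groups point identifies the counterfactual (Corollary~\ref{cor:id}).
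\item \emph{Approximate transport disaggregates too.} Let $L$ be the span of the pool's pre-policy gap changes, an observed space of dimension below $J$. For any outcome laws, for all $\omega$ outside a fraction $\alpha$ of the simplex, and for all $\lambda$ at once,
\begin{equation}\label{eq:intro}
\Bigl\{\sum_e\omega_e\dist\bigl(r_e(\lambda),L\bigr)^2\Bigr\}^{1/2}\le\frac{150\,J\sqrt E}{\alpha}\,\Bigl|\sum_e\omega_er_e(\lambda)\Bigr|
\end{equation}
(Theorem~\ref{thm:main}). Neither the number of cells nor any condition number appears. Versions hold for small Gaussian perturbations of given shares, where the order $J/\alpha$ is optimal, and for fixed equal shares with random components.
\item \emph{The sharp constant.} After $O(J)$ principal components are discarded, the pooled error is at least $1-\varepsilon$ times the size that averaging alone would leave, uniformly in $\lambda$ (Theorem~\ref{thm:sharp}). This follows from a least-singular-value inequality for Gaussian matrices with arbitrary mean and covariance, which may be of separate interest.
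\item \emph{Inference without an experiment.} Differences among comparison groups are observed after the policy. The inequalities turn them into a lower confidence bound on the transport error and a confidence set for the counterfactual (Theorem~\ref{thm:inference}). Both are valid in finite samples for every history. Under exact transport the set shrinks at the parametric rate for generic histories with $K\ge2J-1$.
\end{itemize}

\paragraph{Related literature.} The closest paper is \citet{Hounyo2026}. His sharpness and impossibility results take the shares as fixed and allow any missing law, so they do not conflict with ours. We show that the laws that make his bounds wide satisfy \eqref{eq:hull} only for exceptional shares. \citet{RothSantAnna2023} and \citet{GhanemEtAl2022} ask when parallel trends is robust to functional form and to selection, and we ask a similar question about the composition of a pool. \citet{Ryu2026} shows that pooling comparison groups can inflate the breakdown values of \citet{RambachanRoth2023}. The use of a second control group goes back at least to \citet{Rosenbaum1987}. \citet{ArkhangelskyEtAl2021} estimate time weights from control units within a factor model, and \citet{Liu2025} studies identification when weights are assumed to carry over. Here the transfer of weights is a conclusion. Excluding tuned cancellations resembles faithfulness in graphical models \citep{Meek1995}, and our Gaussian formulation follows smoothed analysis \citep{SpielmanTeng2004}.

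The case of \eqref{eq:intro} with a zero right side is a classical lemma on spaces of singular matrices \citep{Flanders1962,BresarSemrl1999,deSeguinsPazzis2013}, and Theorem~\ref{thm:rigid} is a reflexivity statement in the sense of \citet{Larson1988}. The main mathematical contributions are the two uniform inequalities. The first applies, to exterior products, a rotation argument that \citet{Kane2014} uses for scalar polynomials. The second uses a Jacobian weight in the manner of Kac--Rice formulas \citep{AzaisWschebor2009}. The least-singular-value bounds of \citet{KoltchinskiiMendelson2015} and \citet{Oliveira2016} require independent rows. \citet{Nie2021} allows any Gaussian dependence in a square matrix, given a norm bound and a global small-ball condition, with polynomial losses. We know of no earlier bound that is free of the number of rows and of all conditions on the mean and covariance.

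Section~\ref{sec:model} sets out the model. Section~\ref{sec:exact} treats exact transport, Section~\ref{sec:relax} approximate transport, and Section~\ref{sec:inference} inference. The Appendix proves the results of Section~\ref{sec:relax}.

\section{Model}\label{sec:model}

\subsection{Setup}

There are $J=|S|\ge2$ historical dates, a policy date $t=1$, and $E\ge2$ components. Component $e$ consists of a treated and a comparison population, with untreated outcome laws $\mu^T_{e,t}$ and $\mu^C_{e,t}$ on a standard Borel space $\mathcal Y$, and gap $\nu_{e,t}=\mu^T_{e,t}-\mu^C_{e,t}$. There is no anticipation or interference, so all these laws are observed except the counterfactuals $Q_e=\mu^T_{e,1}$. Two designs are of interest. With \emph{stacked events}, the components are distinct policy events. With a \emph{pooled comparison group}, they are $E$ comparison populations paired with one treated population, and $Q_e=Q_0$ for all $e$.

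Write $\Delta_S$ and $\Delta_E$ for the simplices of historical weights and of shares, and $\PP(\mathcal Y)$ for the probability laws. The candidates of component $e$ are $z_{e,s}=\mu^C_{e,1}+\nu_{e,s}$ and $z_{e,\lambda}=\sum_s\lambda_sz_{e,s}$. For $u\in\R^J$ define the linear maps
\[
X_eu=\sum_{s\in S}u_s(\nu_{e,1}-\nu_{e,s})=\sum_{s\in S}u_s(Q_e-z_{e,s}),\qquad X=X(\omega)=\sum_e\omega_eX_e ,
\]
so that $r_e(\lambda)=X_e\lambda$. The shares are the same at all dates. The finitely many measures involved span a finite-dimensional space. We give it any Euclidean norm $|\cdot|$, such as the $\ell_2$ norm of cell masses or a kernel distance. The transport error of the pool is
\[
\tau_0=\min_{\lambda\in\Delta_S}|X\lambda| ,
\]
and \emph{pooled transport} holds at $\omega$ when $\tau_0=0$.

Let $V=\{u\in\R^J:\sum_su_s=0\}$, and let $D_e$ and $D=D(\omega)$ be the restrictions of $X_e$ and $X$ to $V$. They involve pre-policy laws only. The space $L=XV$ is the span of the changes in the pooled gap between historical dates, and $\Pi$ denotes orthogonal projection onto its complement.

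\subsection{Economic content: untuned pools}

Our results concern pools whose composition was not chosen to make transport hold. We formalize this in three ways. Each comes with a matrix $\Sigma_u$ that measures disagreement among components on the scale of the pooled average. Write $x^{\otimes2}=xx^{\top}$.

\begin{assumption}[Untuned pool]\label{ass:untuned}
One of the following holds.
\begin{itemize}[leftmargin=2.5em,itemsep=1pt,topsep=3pt]
\item[(U)] The $X_e$ are fixed and $\omega$ is uniform on $\Delta_E$. Put $\Sigma_u=(8E)^{-1}\sum_e\omega_e(X_eu-Xu)^{\otimes2}$.
\item[(G)] The $X_e$ are fixed and $\omega\sim N(\bar\omega,\Gamma)$, where $\bar\omega\in\Delta_E$ and $\Gamma\1=0$. Put $\Sigma_u=\operatorname{Cov}(Xu)$.
\item[(F)] The shares equal $1/E$, and $X_e=M+G_e$ with $M$ fixed and the $G_e$ independent copies of a centered Gaussian matrix. Put $\Sigma_u=E^{-2}\sum_e(X_eu-Xu)^{\otimes2}$.
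\end{itemize}
\end{assumption}

Under (U), a probability is simply a fraction of the simplex. Case (G) perturbs planned shares, such as population shares, by an amount that may be arbitrarily small. Our algebra allows negative shares; conditioning on $\omega\in\Delta_E$ divides each error bound below by $\Pp(\omega\in\Delta_E)$. Case (F) is the normal approximation to group-level shocks on a finite grid. Their covariance across dates and cells is unknown and unrestricted, and $\Sigma_u$ is the usual cluster variance estimator. With a pooled comparison group, $M$ absorbs the treated population, which may be selected in any way that is independent of the comparison groups' shocks. Shares fitted to outcomes, as in synthetic control, are not covered.

\section{When Pooled Transport Disaggregates}\label{sec:exact}

\subsection{Rigidity}

\begin{assumption}[Rich history]\label{ass:rich}
For some pair $e\ne f$, the map $aD_e+bD_f$ is injective on the complexification of $V$ for every $(a,b)\in\mathbb C^2\setminus\{0\}$.
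\end{assumption}

The assumption concerns observed laws only. It holds if the $2(J-1)$ columns of $D_e$ and $D_f$ are linearly independent. With two historical dates it says that two components have pre-trends of different shapes.

\begin{theorem}[Rigidity]\label{thm:rigid}
(i) Under Assumption~\ref{ass:rich}, exactly one of the following is true: (a) a unique $\lambda^*\in\Delta_S$ satisfies $X_e\lambda^*=0$ for every $e$; (b) pooled transport fails for almost every $\omega\in\Delta_E$.

(ii) On a grid of $K$ cells, Assumption~\ref{ass:rich} holds for almost every array of historical gaps if $K>J$, and never if $K\le J$.

(iii) If $K\le J\le E(K-1)$, there is a nonempty open set of gaps for which neither (a) nor (b) holds.
\end{theorem}

\begin{proof}
(i) Under (a) pooled transport holds everywhere, so the cases are exclusive. Minors of $X(\omega)$ and $D(\omega)$ are homogeneous polynomials in $\omega$, and $D_e$ is injective, so $D(\omega)$ is injective almost everywhere. If $X(\omega)$ has rank $J$ for some $\omega\in\R^E$, it has rank $J$ almost everywhere on $\Delta_E$, and (b) holds.

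Otherwise fix $\lambda_0\in\Delta_S$. Wherever $D(\omega)$ is injective, $X(\omega)\lambda_0=D(\omega)u(\omega)$ for a unique $u(\omega)\in V$. By Cramer's rule $u=N/q$, where $q$ and the coordinates $N_i$ of $N$ are homogeneous polynomials of one degree. Cancel their common factors. The identity $qX\lambda_0=DN$ holds on $\mathbb C^E$. Suppose $q$ has an irreducible factor $q_1$, and choose $N_i$ not divisible by $q_1$. On $\{q_1=0\}$ we have $DN=0$, so $N_i\psi=0$ there for each minor $\psi$ of $D$ of order $J-1$. By the Nullstellensatz, $q_1$ divides every such $\psi$. A homogeneous polynomial of positive degree has a nonzero root in the complex plane spanned by coordinates $e$ and $f$. At that root $D$ is not injective, contrary to Assumption~\ref{ass:rich}.

Hence $u$ is constant, and $\lambda^*=\lambda_0-u$ satisfies $X_e\lambda^*=0$ for all $e$. Wherever $D(\omega)$ is injective, $\lambda^*$ is the only solution of $X(\omega)\lambda=0$ whose coordinates sum to one. So (a) holds if $\lambda^*\in\Delta_S$, and (b) holds if not.

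(ii) Gaps lie in a space of dimension $K-1$, and $\dim V=J-1$. If $K<J$ injectivity is impossible, and if $K=J$ the form $\det(aD_e+bD_f)$ has a nonzero complex root. Let $K>J$. The pairs $(D_e,D_f)$ that violate the assumption form an algebraic set, because projection along the projective line is closed. The set is proper: the pair $u\mapsto(u,0,\ldots,0)$ and $u\mapsto(0,u,0,\ldots,0)$ represents multiplication of a polynomial by $a+bx$, which is injective. Its real points therefore form a null set.

(iii) Fix interior points $\omega_0$ and $\lambda_0$. Choose small historical gaps for which $D(\omega_0)$ is onto the $(K-1)$-dimensional space of gaps, and put $\nu_{e,1}=\sum_s\lambda_{0,s}\nu_{e,s}$. Small gaps are realized by probability laws near the uniform law. For all nearby gaps and shares, $\lambda_0-D(\omega)^+X(\omega)\lambda_0$ lies in $\Delta_S$ and solves $X(\omega)\lambda=0$, where $D^+$ is the pseudoinverse. So (b) fails on a neighborhood. For each history, the post-policy gaps that admit a common weight have dimension at most $J-1<E(K-1)$. The gaps that admit one are thus closed and nowhere dense, and (a) fails on the rest of the neighborhood.
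\end{proof}

A binary outcome has $K=2\le J$. Rigidity is therefore a feature of the distributional model that its scalar predecessor lacks.

\subsection{The sharp set}

Call pooled transport \emph{stable} if it holds on a set of shares of positive Lebesgue measure. If the shares are drawn from any density, independently of the outcome laws, the probability that pooled transport holds without being stable is zero.

\begin{corollary}[Sharp identification]\label{cor:id}
Impose Assumption~\ref{ass:rich} and stable pooled transport.

(i) With stacked events, the sharp set for $(Q_1,\ldots,Q_E)$ consists of the vectors $(z_{1,\lambda},\ldots,z_{E,\lambda})$, $\lambda\in\Delta_S$, all of whose entries are probability laws.

(ii) With a pooled comparison group, at most one $\lambda\in\Delta_S$ solves
\begin{equation}\label{eq:placebo}
\mu^C_{e,1}-\mu^C_{f,1}=\sum_{s\in S}\lambda_s\bigl(\mu^C_{e,s}-\mu^C_{f,s}\bigr)\quad\text{for all }e,f .
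\end{equation}
If a solution exists and $z_{1,\lambda}\in\PP(\mathcal Y)$, then $Q_0=z_{1,\lambda}$. Otherwise the model is refuted.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:rigid}(i), stability is equivalent to $Q_e=z_{e,\lambda}$ for all $e$ and one $\lambda\in\Delta_S$. Any probability laws can be assigned to the missing outcomes without altering the data \citep[proof of Theorem~1]{Hounyo2026}. This gives (i). In (ii) the $z_{e,\lambda}$ must coincide, which is \eqref{eq:placebo}. The solution is unique because $D_e-D_f$ is injective for the pair in Assumption~\ref{ass:rich}.
\end{proof}

Part (i) is the eventwise set of \citet[Theorem~4]{Hounyo2026}. In his minimum-wage application $J=4$, $K=118$, and that set is empty. If the cells are taken as population values and Assumption~\ref{ass:rich} holds, the stacked model can be true only for a null set of event weights.

For part (ii), take three cells and two historical dates. The treated law is $(.4,.3,.3)$ at both. The two comparison laws equal it at the first date, are $(.2,.5,.3)$ and $(.2,.3,.5)$ at the second, and are $(.25,.35,.40)$ and $(.25,.30,.45)$ after the policy. With equal shares every candidate is a probability law, and the bound on the first cell is $[.25,.45]$. Equation~\eqref{eq:placebo} puts weight $1/4$ on the second date and gives $Q^*=(.3,.3,.4)$. With weight $x$ on that date, the pooled candidate is $Q^*+.2(x-\frac14)(1,-\omega_1,-\omega_2)$. Every counterfactual in the equal-share set other than $Q^*$ therefore satisfies transport only when the shares are exactly one half.

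\section{Relaxation}\label{sec:relax}

Statements about null sets can be fragile. In graphical models exact cancellations have measure zero, yet near cancellations can fill most of the parameter space \citep{UhlerEtAl2013}. Here transport is at best approximate, and Assumption~\ref{ass:rich} may nearly fail. This section drops both exactness and Assumption~\ref{ass:rich}.

\subsection{The disaggregation inequality}

Let $h(u)=\{\operatorname{tr}(\Pi\Sigma_u)\}^{1/2}$. This seminorm measures the disagreement among components that lies outside $L$.

\begin{theorem}[Disaggregation]\label{thm:main}
Let $0<\alpha<1$.

(i) Under Assumption~\ref{ass:untuned}, with probability at least $1-\alpha$,
\[
h(u)\le\frac{53J}{\alpha}\,|Xu|\qquad\text{for all }u\in\R^J .
\]

(ii) Under (U), with probability at least $1-\alpha$, inequality \eqref{eq:intro} holds with $X_eu$ in place of $r_e(\lambda)$ for all $u\in\R^J$.

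(iii) Under (U), for any norm $\|\cdot\|$ and with distances measured in that norm, with probability at least $1-\alpha$,
\[
\max_e\ \omega_e^{1/2}\dist(X_eu,L)\le\frac{120\,J^{3/2}\sqrt E}{\alpha}\,\|Xu\|\qquad\text{for all }u\in\R^J .
\]
\end{theorem}

For a fixed $u$, part (i) would be an elementary small-ball bound. The content is that $u$ may be chosen after the pool is formed. A union bound over a net of weights would depend on the conditioning of the $X_e$. The proof instead encodes all weights in two exterior products. Along a rotation of the underlying randomness these are trigonometric polynomials of degree at most $J$, and such a polynomial is seldom small relative to its derivative.

Part (iii) covers the total-variation, Kolmogorov and Wasserstein distances. Since $u$ is unrestricted, the theorem also covers models that extrapolate. For example, imposing the relative-magnitudes restriction of \citet{RambachanRoth2023} on every bounded outcome score makes $\nu_1$ an affine combination of past gaps.

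With stacked events, each $Q_e$ is a probability law, so \eqref{eq:intro} gives
\[
\tau_0\ge\frac{\alpha}{150J\sqrt E}\,\min_{\lambda\in\Delta_S}\Bigl\{\sum_e\omega_e\dist\bigl(z_{e,\lambda},\PP(\mathcal Y)+L\bigr)^2\Bigr\}^{1/2}
\]
on any finite grid. Event-level negative mass that cannot be removed within $L$ is thus evidence against the stacked model itself.

\subsection{The sharp constant}

The factor $J/\alpha$ can be removed by discarding more directions. Let $\sigma_1(u)^2\ge\sigma_2(u)^2\ge\cdots$ be the eigenvalues of $\Sigma_u$, and let $T_m(u)=\{\sum_{j>m}\sigma_j(u)^2\}^{1/2}$.

\begin{theorem}[Uniform lower bound]\label{thm:sharp}
Let $0<\varepsilon<1$.

(i) Let $Z$ be a random matrix with $p$ columns and jointly Gaussian entries, with any mean, any covariance and any number of rows. Define $T_m(u)$ from $\operatorname{Cov}(Zu)$. For every integer $k>p$,
\[
\Pp\bigl\{\exists u\in\R^p:\ |Zu|<(1-\varepsilon)T_{2k}(u)\bigr\}\le(26/\varepsilon)^p\exp\{-3\varepsilon(k-p)/8\}.
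\]

(ii) Let $m=3J+2\bigl\lceil\frac{8}{3\varepsilon}\{J\log(26/\varepsilon)+\log(2/\alpha)\}\bigr\rceil$. Under (G) or (F), with probability at least $1-\alpha$,
\[
|Xu|\ge(1-\varepsilon)T_m(u)\qquad\text{for all }u\in\R^J .
\]
\end{theorem}

A pool can satisfy transport more closely than its components for two reasons. Their errors average out, and the historical weight can adapt to the pool. Averaging alone leaves an error of size $T_0(\lambda)$. The theorem says that adaptation removes at most $O(J)$ further principal components, for fixed $\varepsilon$ and $\alpha$. Order $p$ is necessary in part (i): a $(p-1)\times p$ matrix of independent standard normals has a null vector, while $T_{p-2}(u)=|u|$.

\begin{proposition}[Optimality]\label{prop:optimal}
(i) For every $J\ge2$ and $\alpha\le1/8$, there are laws on $J+1$ cells satisfying (G) for which Theorem~\ref{thm:main}(i) is false with $53$ replaced by $1/8$. The order $\sqrt E$ in \eqref{eq:intro} cannot be reduced.

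(ii) Consider a pooled comparison group under (G), and a $\lambda\in\Delta_S$ for which $\sum_e\bar\omega_ez_{e,\lambda}$ is a probability law. There is a counterfactual compatible with the observed laws such that, with probability at least $1-\alpha$,
\[
\tau_0\le T_m(\lambda)+\bigl\{\sqrt m+\sqrt{2\log(1/\alpha)}\bigr\}\sigma_1(\lambda).
\]
\end{proposition}

Suppose the minimizer of $T_m$ is feasible in the sense of part (ii), and that disagreement there is spread over many directions, so that $\sqrt m\,\sigma_1/T_m$ is small. Then no valid lower confidence bound on $\tau_0$ can appreciably exceed $\min_\lambda T_m(\lambda)$, and Theorem~\ref{thm:sharp} attains this value up to the factor $1-\varepsilon$.

\section{Inference}\label{sec:inference}

Consider a pooled comparison group on a finite grid. The unknown $Q_0$ enters every $X_e$ in the same way, so it cancels from $\Sigma_u$. It also cancels from $L$. The lower bounds of Section~\ref{sec:relax} are therefore observable, although $|X\lambda|$ is not.

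Let $\widehat z_{e,s}$ estimate $z_{e,s}$, and write $z_\lambda$ and $\widehat z_\lambda$ for the pooled candidates. Define $\widehat X_eu=\sum_su_s(Q_0-\widehat z_{e,s})$, and compute $\widehat D$, $\widehat h$ and $\widehat T_m$ from these maps. Put
\[
\widehat b(\lambda)=\max\Bigl\{\frac{\alpha}{53J}\widehat h(\lambda),\ (1-\varepsilon)\widehat T_m(\lambda)\Bigr\},
\]
with $m$ from Theorem~\ref{thm:sharp}, omitting the second term under (U). For a sampling radius $\delta_N$ let
\[
\mathcal C(\tau)=\bigl\{Q\in\PP(\mathcal Y):\ \max\{|Q-\widehat z_\lambda|,\ \widehat b(\lambda)\}\le\tau+\delta_N\text{ for some }\lambda\in\Delta_S\bigr\}.
\]

\begin{theorem}[Inference without an experiment]\label{thm:inference}
Suppose that Assumption~\ref{ass:untuned} holds for the $\widehat X_e$, possibly after conditioning, and that $\max_{\lambda\in\Delta_S}|\widehat z_\lambda-z_\lambda|\le\delta_N$ with probability at least $1-\alpha_0$. Then, with probability at least $1-2\alpha-\alpha_0$,
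\[
\tau_0\ge\min_{\lambda\in\Delta_S}\widehat b(\lambda)-\delta_N\qquad\text{and}\qquad Q_0\in\mathcal C(\tau)\text{ for every }\tau\ge\tau_0 .
\]
Moreover, if $\widehat h(u)\ge\kappa|\widehat Du|$ for all $u\in V$ and some $\kappa>0$, then
\[
\operatorname{diam}\mathcal C(\tau)\le2(\tau+\delta_N)\Bigl(1+\frac{53J}{\alpha\kappa}\Bigr).
\]
\end{theorem}

\begin{proof}
Apply Theorems~\ref{thm:main} and~\ref{thm:sharp} to the $\widehat X_e$. With the stated probability,
$\widehat b(\lambda)\le|Q_0-\widehat z_\lambda|\le|Q_0-z_\lambda|+\delta_N$ for all $\lambda\in\Delta_S$. Evaluate this at a weight attaining $\tau_0$. For the diameter, let $Q,Q'\in\mathcal C(\tau)$ have weights $\lambda,\lambda'$. Since $\widehat h$ is a seminorm, $\kappa|\widehat z_\lambda-\widehat z_{\lambda'}|\le\widehat h(\lambda-\lambda')\le106J(\tau+\delta_N)/\alpha$. The triangle inequality finishes the proof.
\end{proof}

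Under (U) and (G), the first hypothesis holds whenever the component estimates are independent of the shares. Under (F), the Gaussian shocks are understood to include the comparison groups' sampling errors. For the second hypothesis, suppose each of the $n=E(J+1)+J$ observed laws is estimated from at least $N$ independent draws. With the $\ell_2$ norm on cell masses, the bounded-differences inequality and a union bound allow $\delta_N=3\|\omega\|_1\{1+\sqrt{\log(n/\alpha_0)}\}/\sqrt N$. Validity needs no rank condition, because the inequalities apply directly to the estimated maps.

A rank condition governs precision only. Assume (U), or (G) with $\Gamma$ of rank $E-1$. Suppose the columns of some pair $D_e,D_f$ are linearly independent, as is generic when $K\ge2J-1$. The columns of $D(\omega)$ and $D_e-D_f$ are then independent at the $e$th unit vector, and hence for almost every $\omega$. At such $\omega$, $h$ is a norm on $V$ and depends continuously on the observed laws. A fixed $\kappa>0$ then works with probability tending to one, and $\mathcal C(0)$ has diameter $O_P(N^{-1/2})$. A region that covers the fixed-share identified set retains that set's width in every sample size.

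A positive lower bound on $\tau_0$ rejects transport. In the setting of the last paragraph this test is consistent whenever $\min_\lambda h(\lambda)>0$. That can happen when every candidate is a probability law, where a coherence test has no power. The corresponding bound in \citet[Proposition~8]{Hounyo2026} requires a sample from $Q_0$.

\section{Conclusion}\label{sec:conclusion}

Historical transport for a pool restricts each of its components. Unless the composition is tuned, a mixture of past gaps that works for the pool must work for its parts, apart from fewer than $J$ directions that can be seen before the policy. For generic histories with more cells than dates, exact transport leaves no such exception. An analyst who believes the assumption can then estimate the mixture from the comparison groups. If those groups disagree about it, their disagreement bounds the transport error from below. One may still assume transport only for a superpopulation of groups, but the realized pool then has a positive error, and reported bounds must allow for it.

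The numerical constants here are conservative and have not been optimized. We do not know whether Theorem~\ref{thm:sharp} extends to (U), or whether the exponent $3/2$ for general norms can be lowered. We have not reanalyzed any data. The exact results already suggest a simple practice: split the comparison group in a way fixed in advance, check Assumption~\ref{ass:rich}, and examine \eqref{eq:placebo} before reporting a pooled bound.

\clearpage
\appendix
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\setcounter{equation}{0}
\begin{center}\Large\bfseries Appendix\end{center}

\noindent Every failure event below asserts a strict inequality, continuous in $u$, for some $u$. Restricting $u$ to rational vectors shows that these events are measurable. We also use that a chi-square variable is at most its mean with probability at least $1/2$.

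\section{The Disaggregation Inequality}

\subsection{Two deterministic lemmas}

Let $\ell$ be normalized Lebesgue measure on $[0,2\pi)$. The first proof combines Bernstein's comparison argument with the harmonic-function proof of Kolmogorov's weak-type inequality.

\begin{lemma}[Logarithmic derivative]\label{lem:log}
If $P$ is a trigonometric polynomial of degree at most $d$ with values in a Euclidean space, then $\ell\{|P'|>c|P|\}\le2d/c$ for every $c>0$.
\end{lemma}

\begin{proof}
Assume $d\ge1$ and fix $\delta>0$. By the Fej\'er--Riesz theorem, $|P(\theta)|^2+\delta=|q(e^{i\theta})|^2$ for a polynomial $q$ of degree at most $2d$ whose zeros lie in the open unit disc. Multiplying by a power of $w$, take the degree of $q(w)$ to be exactly $2d$. For any polynomial $g$ of degree $2d$ with all zeros $w_j$ in the open disc,
\begin{equation}\label{eq:positive}
\frac{wg'(w)}{g(w)}-d=\frac12\sum_{j=1}^{2d}\frac{w+w_j}{w-w_j}\quad\text{has positive real part for }|w|\ge1 .
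\end{equation}
For a unit vector $x$, let $f$ be the polynomial of degree at most $2d$ with $f(e^{i\theta})=e^{id\theta}\langle x,P(\theta)\rangle$. On the unit circle $|f|<|q|$. By Rouch\'e's theorem, \eqref{eq:positive} applies to $g=aq-f$ for every complex $a$ with $|a|\ge1$. Thus $a(wq'-dq)\ne wf'-df$ on the circle for all such $a$. Since $wq'-dq\ne0$ there, $|wf'-df|<|wq'-dq|$. The left side is $|\langle x,P'(\theta)\rangle|$. With $H=wq'/q-d$ we obtain
\[
|P'(\theta)|\le|H(e^{i\theta})|\,\{|P(\theta)|^2+\delta\}^{1/2}.
\]
By \eqref{eq:positive}, $U=\operatorname{Re}\{H/(H+c)\}$ is nonnegative and harmonic on $|w|\ge1$, including infinity, where it equals $d/(d+c)$. Also $2U-1=(|H|^2-c^2)/|H+c|^2$, so $U\ge1/2$ where $|H|\ge c$. The mean-value property gives $\ell\{|H|\ge c\}\le2d/c$. Let $\delta\downarrow0$.
\end{proof}

\begin{lemma}[Loops of matrices]\label{lem:loop}
Let $W(\theta)=W_0+W_1\cos\theta+W_2\sin\theta$, where the $W_i$ are linear maps from $\R^J$ to a Euclidean space. Then
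\[
\ell\bigl\{\theta:\ \exists u,\ \dist\bigl(W'(\theta)u,W(\theta)V\bigr)>c\,|W(\theta)u|\bigr\}\le8J/c .
\]
In an arbitrary normed space the bound is $8\sqrt3\,J^{3/2}/c$.
\end{lemma}

\begin{proof}
Give exterior powers their Euclidean norms. For a vector $x$ and any multivector $\eta$, $|x\wedge\eta|\le|x||\eta|$. If $\eta$ is a product of independent vectors, $|x\wedge\eta|$ equals $|\eta|$ times the distance from $x$ to their span.

Let $d=\max_\theta\dim W(\theta)V\le J-1$. Choose $u_1,\ldots,u_d\in V$ so that $\beta=Wu_1\wedge\cdots\wedge Wu_d$ is not identically zero, with $\beta=1$ if $d=0$. By maximality of $d$, $Wu\wedge\beta\equiv0$ for all $u\in V$. Fix $\lambda_0\in\Delta_S$ and put $\gamma=W\lambda_0\wedge\beta$. Then $Wu\wedge\beta=(\1^{\top}u)\gamma$ for all $u\in\R^J$ and all $\theta$. Differentiating,
\[
W'u\wedge\beta=(\1^{\top}u)\gamma'-Wu\wedge\beta' .
\]
The trigonometric polynomials $\beta$ and $\gamma$ have degree at most $J$ and do not depend on $u$. By Lemma~\ref{lem:log}, outside a set of measure at most $8J/c$ we have $\beta\ne0$, $|\beta'|\le\frac c2|\beta|$ and $|\gamma'|\le\frac c2|\gamma|$. There, for every $u$,
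\[
\dist(W'u,WV)\,|\beta|\le\tfrac c2|Wu\wedge\beta|+\tfrac c2|Wu||\beta|\le c\,|Wu||\beta| .
\]
For a general norm, the ranges of the $W_i$ span at most $3J$ dimensions. By John's theorem the norm on that span is within a factor $\sqrt{3J}$ of a Euclidean norm. Apply the first part with $c/\sqrt{3J}$.
\end{proof}

Call a random loop of this form stationary if the law of $(W(\theta),W'(\theta))$ does not depend on $\theta$. Writing $W=W(0)$ and $Y=W'(0)$, Fubini's theorem gives, in the Euclidean case,
\begin{equation}\label{eq:pair}
\Pp\{\exists u:\ \dist(Yu,WV)>c|Wu|\}\le8J/c .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

Put $t=1/(2\sqrt e)$. A centered Gaussian vector $y$ with $\E|y|^2=1$ satisfies $\E e^{-a|y|^2/2}\le(1+a)^{-1/2}$ for $a>0$. Markov's inequality with $a=t^{-2}$ gives
\begin{equation}\label{eq:small}
\Pp(|y|\le t)\le\sqrt e\,t=1/2 .
\end{equation}

\emph{Case (G).} Write $X=M+G$ with $G$ centered Gaussian, and let $Y$ be an independent copy of $G$. The loop $M+G\cos\theta+Y\sin\theta$ is stationary. Let $\mathcal B$ be the event that $h(u)>C|Xu|$ for some $u$. Given an $X$ in $\mathcal B$, fix such a $u$. Since $\E(|\Pi Yu|^2\mid X)=h(u)^2$, \eqref{eq:small} shows that $\dist(Yu,L)>tC|Xu|$ with conditional probability at least $1/2$. By \eqref{eq:pair},
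\begin{equation}\label{eq:53}
\Pp(\mathcal B)\le16J/(tC)\le53J/C .
\end{equation}
Take $C=53J/\alpha$.

\emph{Case (F).} Let $v$ be uniform on the unit sphere of $\1^\perp\subset\R^E$, independently of the $G_e$, and put $Y=E^{-1/2}\sum_ev_eG_e$. Given $v$, $Y$ is an independent copy of $\bar G=E^{-1}\sum_eG_e$. So $M+\bar G\cos\theta+Y\sin\theta$ is stationary. Given the $G_e$, $|\Pi Yu|^2$ is a nonnegative quadratic form in $v$ with mean $h(u)^2E/(E-1)$. Multiplying it by an independent $\chi^2_{E-1}/(E-1)$ variable gives a Gaussian quadratic form with the same mean. By Jensen's inequality this can only increase its Laplace transform. Hence \eqref{eq:small} remains valid, and so does \eqref{eq:53}.

\emph{Case (U).} Let $\zeta_e,\zeta'_e$ be independent standard normal vectors in $\R^2$, and put
\[
\xi_e(\theta)=|\zeta_e\cos(\theta/2)+\zeta'_e\sin(\theta/2)|^2,\qquad W(\theta)=\sum_e\xi_e(\theta)X_e .
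\]
Each $\xi_e(\theta)$ is a trigonometric polynomial of degree one, and the loop is stationary by rotation invariance. Write $\xi_e=\xi_e(0)$ and $R=\sum_e\xi_e$. Then $\omega=\xi/R$ is uniform on $\Delta_E$ and independent of $R\sim\chi^2_{2E}$, and $W=RX(\omega)$. Given the $\zeta_e$, the map $Y=\sum_e\langle\zeta_e,\zeta_e'\rangle X_e$ has independent $N(0,\xi_e)$ coefficients. The argument for \eqref{eq:53} gives
\[
\Pp\Bigl\{\exists u:\ \sum_e\omega_e|\Pi X_eu|^2>C^2R\,|Xu|^2\Bigr\}\le53J/C .
\]
Because $R$ is independent of $\omega$ and $\Pp(R\le2E)\ge1/2$, replacing $R$ by $2E$ at most doubles the probability. With $C=106J/\alpha$, we obtain \eqref{eq:intro} with the constant $53\sqrt8<150$. This proves (ii). It also proves (i) under (U), since centering reduces a weighted sum of squares.

For (iii), fix $u$ and $e$ given the $\zeta$'s. By the Hahn--Banach theorem, there is a functional $\phi$ of norm at most one that vanishes on $L$ and has $\phi(X_eu)=\dist(X_eu,L)$. The variable $\phi(Yu)$ is conditionally normal with variance at least $\xi_e\dist(X_eu,L)^2$. Therefore $\dist(Yu,L)\ge\frac23\xi_e^{1/2}\dist(X_eu,L)$ with conditional probability at least $1/2$. The second part of Lemma~\ref{lem:loop} gives
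\[
\Pp\bigl\{\exists u,e:\ \omega_e^{1/2}\dist(X_eu,L)>C\sqrt R\,\|Xu\|\bigr\}\le24\sqrt3\,J^{3/2}/C .
\]
Replace $R$ by $2E$ as before, and use $48\sqrt6<120$.\qed

\section{The Sharp Constant}

\subsection{Proof of Theorem~\ref{thm:sharp}(i)}

For a matrix $A$, let $\tail_k(A)$ be its Frobenius distance to the matrices of rank at most $k$. Write $Zu=Mu+A_ug$, where $g$ is a standard normal vector and $u\mapsto A_u$ is linear. By the Eckart--Young theorem, $T_k(u)=\tail_k(A_u)$. Hence $T_k$ is continuous and absolutely homogeneous, and
\begin{equation}\label{eq:quasi}
T_{2k}(u+v)\le T_k(u)+T_k(v).
\end{equation}
Appending the rows $\rho I_p$ to $Z$ leaves each $T_k$ unchanged, and as $\rho\downarrow0$ the resulting failure events increase to the original one. We may therefore assume that $Z$ is always injective. Let $\Lambda=\det(Z^{\top}Z)^{1/2}$, let $b_p$ be the volume of the unit ball of $\R^p$, and put $\eta=\varepsilon/2$. Let $\mathcal B$ be the failure event and $\mathcal A=\{u:T_k(u)\ge1\}$, a nonrandom set.

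\emph{Step 1: one bad weight produces many.} On $\mathcal B$ there is $u_0$ with $T_{2k}(u_0)=1$ and $|Zu_0|<1-2\eta$. The symmetric ellipsoid $\{v:|Zv|\le\eta\}$ has volume $\eta^pb_p/\Lambda$. For each $v$ in it, $|Z(u_0\pm v)|\le1-\eta$. By \eqref{eq:quasi}, $T_k(u_0+v)+T_k(u_0-v)\ge2$, so one of the two points lies in $\mathcal A$. The set $\{u\in\mathcal A:|Zu|\le1-\eta\}$ thus has at least half the volume of the ellipsoid. Multiplying by $\Lambda$ and taking expectations,
\begin{equation}\label{eq:volume}
\tfrac12\eta^pb_p\,\Pp(\mathcal B)\le\int_{\mathcal A}\E[\Lambda\1_{B_u}]\,du,\qquad B_u=\{|Zu|\le1-\eta\}.
\end{equation}

\emph{Step 2: a change of measure.} Fix $u\in\mathcal A$. Put $w_u=\exp(-p|Zu|^2/2)$, and let $\Pp_u$ have density $w_u/\E w_u$. Under $\Pp_u$, $g$ is Gaussian with covariance $(I+pA_u^{\top}A_u)^{-1}$.

By the Cauchy--Binet formula, $\Lambda^2$ is a sum of squares of polynomials of degree at most $p$ in $g$. Gaussian hypercontractivity gives $\|f\|_4\le3^{p/2}\|f\|_2$ for each such polynomial \citep[Chapter~5]{Janson1997}. Minkowski's inequality then gives $\|\Lambda\|_4\le3^{p/2}\|\Lambda\|_2$, where all norms are under $\Pp_u$. H\"older's inequality, $\|\Lambda\|_2\le\|\Lambda\|_1^{1/3}\|\Lambda\|_4^{2/3}$, yields $\|\Lambda\|_2\le3^p\|\Lambda\|_1$. Since $w_u\ge e^{-p/2}$ on $B_u$, the Cauchy--Schwarz inequality under $\Pp_u$ gives
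\begin{equation}\label{eq:tilt}
\E[\Lambda\1_{B_u}]\le e^{p/2}\,\E[w_u]\,\E_u[\Lambda\1_{B_u}]\le e^{p/2}3^p\,\Pp_u(B_u)^{1/2}\,\E[w_u\Lambda].
\end{equation}

\emph{Step 3: the tilted probability.} Let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $A_uA_u^{\top}$. Under $\Pp_u$, $Zu$ is Gaussian with covariance eigenvalues $s_j/(1+ps_j)$. A nonzero mean only lowers the Laplace transform of its squared norm. With $a=2(k-p)$ and the inequality $\log(1+x)\ge2x/(2+x)$ for $x\ge0$,
\[
\E_ue^{-a|Zu|^2/2}\le\prod_j\Bigl(1+\frac{as_j}{1+ps_j}\Bigr)^{-1/2}\le\exp\Bigl(-\frac a2\sum_j\frac{s_j}{1+ks_j}\Bigr).
\]
In the last sum, the first $k$ terms contribute at least $ks_k/(1+ks_k)$. The rest contribute at least $T_k(u)^2/(1+ks_k)\ge1/(1+ks_k)$. So the sum is at least one, and Markov's inequality gives
\begin{equation}\label{eq:chernoff}
\Pp_u(B_u)\le\exp\bigl[-(k-p)\{1-(1-\eta)^2\}\bigr]\le\exp\{-3\varepsilon(k-p)/4\}.
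\end{equation}

\emph{Step 4: integration.} For every realization of $Z$, $\int_{\R^p}w_u\Lambda\,du=(2\pi/p)^{p/2}$. This identity removes all dependence on the mean and covariance. Combining \eqref{eq:volume}--\eqref{eq:chernoff},
\[
\Pp(\mathcal B)\le2\,(6/\varepsilon)^p\,b_p^{-1}(2\pi e/p)^{p/2}\exp\{-3\varepsilon(k-p)/8\}.
\]
By Stirling's bound, $2b_p^{-1}(2\pi e/p)^{p/2}\le2\sqrt{\pi p}\,e^{1/(6p)}\le4.2^p$. Since $6\times4.2<26$, the result follows.\qed

\subsection{Proof of Theorem~\ref{thm:sharp}(ii)}

Write $m=2k+J$. With $p=J$, the bound in part (i) is at most $\alpha/2$. Under (G), apply part (i) to $Z=X$ and use $T_m\le T_{2k}$.

Under (F), let $G[u]$ be the matrix with columns $G_1u,\ldots,G_Eu$. Let $O$ be an independent Haar-distributed $E\times E$ orthogonal matrix. Replacing $G[u]$ by $G[u]O$ for all $u$ preserves the law of the shocks, so it suffices to treat the rotated shocks. For them,
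\[
Xu=Mu+E^{-1/2}G[u]v,\qquad T_m(u)\le E^{-1}\tail_m(G[u]),
\]
where $v=E^{-1/2}O\1$ is uniform on the sphere. The inequality holds because rotation preserves singular values and centering the columns cannot increase them.

Let $P$ project onto the orthogonal complement of the range of $M$. Since $I-P$ has rank at most $J$, $\tail_{2k}(PG[u])\ge\tail_m(G[u])$. Take an independent $R\ge0$ with $R^2\sim\chi^2_E$, so that $Rv$ is standard normal. Conditionally on the $G_e$, apply part (i) to $Zu=PG[u]Rv$. With probability at least $1-\alpha/2$, for all $u$,
\[
R\sqrt E\,|Xu|\ge|Zu|\ge(1-\varepsilon)\tail_{2k}(PG[u])\ge(1-\varepsilon)E\,T_m(u).
\]
When $R^2\le E$ this implies the claimed inequality. Its failure event is independent of $R$, and $\Pp(R^2\le E)\ge1/2$, so that event has probability at most $\alpha$.\qed

\section{Optimality}

\begin{proof}[Proof of Proposition~\ref{prop:optimal}]
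(i) Identify the zero-mass vectors on $J+1$ cells isometrically with $\R^J$, whose unit vectors we denote by $\mathsf e_j$. Let $\omega=(x,1-x)$ with $x\sim N(\frac12,s^2)$, put $x_j=\frac12+sj/J$ for $j=1,\ldots,J$, and let
\[
X(\omega)=\rho\operatorname{diag}(x-x_1,\ldots,x-x_J).
\]
This is affine in $x$, so it determines $X_1$ and $X_2$. For small $\rho>0$ it is realized by probability laws: take uniform treated laws, zero post-policy gaps, and historical gaps $-X_e\mathsf e_j$.

Suppose $0<|x-x_j|<4\alpha s/J$. Then $L$ is the hyperplane with normal vector $(1/(x-x_i))_i$. Since $4\alpha\le1/2$,
\[
|\Pi\mathsf e_j|^{-2}=1+\sum_{i\ne j}\frac{(x-x_j)^2}{(x-x_i)^2}\le1+2\sum_{n\ge1}\frac1{(2n-1)^2}<4 .
\]
Hence $h(\mathsf e_j)=\rho s|\Pi\mathsf e_j|>\rho s/2$, while $|X\mathsf e_j|<4\alpha\rho s/J$. The ratio exceeds $J/(8\alpha)$. The $J$ intervals for $x$ are disjoint. In standard units they have total length $8\alpha$ and lie in $[0,5/4]$, where the normal density exceeds $0.18$. Their probability therefore exceeds $\alpha$.

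For the factor $\sqrt E$, take zero historical gaps and orthogonal post-policy gaps of norm $\rho$. Then $L=\{0\}$, and the left side of \eqref{eq:intro} equals $\rho$. The pooled error has mean square $\rho^2\,\E\sum_e\omega_e^2=2\rho^2/(E+1)$.

(ii) Set $Q_0=\sum_e\bar\omega_ez_{e,\lambda}$, which leaves the observed laws unchanged. Then $X\lambda$ is centered Gaussian with covariance $\Sigma_\lambda$. By Gaussian concentration, $\tau_0\le|X\lambda|\le T_0(\lambda)+\sigma_1(\lambda)\sqrt{2\log(1/\alpha)}$ with probability at least $1-\alpha$. Finally, $T_0\le T_m+\sqrt m\,\sigma_1$.
\end{proof}

\end{document}
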